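# Minimal Size of Resilient Driftless Systems under $\mathcal L_q$ Input Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouvier and Ornik built a driftless system with $n$ states and $2pn+1$ actuators that reaches any target after losing control authority over any $p$ actuators. For inputs of bounded energy, they showed that this number is minimal when $p=1$, but not always when $p=2$. We determine how far it can be lowered when the inputs are bounded in $\mathcal L_q$, with $1<q<\infty$.

There is a critical exponent $q_p$ such that $2pn+1$ is the exact minimum in every dimension if and only if $q\le q_p$. We prove that $q_1=2$ and that $q_p-1$ has order $\log\log p/\log p$ as $p\to\infty$. We also find the minimum for all $n$ and $p$, up to factors depending only on $q$. It has order $p+np^{2/q-1}$ for $q\le2$, and its excess over $n$ has order $p+n^{2/q}p^{1-2/q}$ for $q>2$.

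***Index terms—*** Linear systems, Resilience, Overactuation, Input constraints, Lower bounds.

## 1 Introduction

An actuator that escapes the controller's authority can work against the system, so the remaining actuators must be able to overpower it. Bouvier and Ornik [1] asked how many actuators this requires in a driftless system with $n$ states and inputs bounded in $\mathcal L_2$. For one loss they found the answer $2n+1$. For $p$ losses they gave a design with $2pn+1$ actuators and raised the conjecture that it is minimal. They then disproved the conjecture for $p=2$ and left open the search for a lower bound.

They also named the $\mathcal L_2$ bound as the most restrictive assumption of their theory. We therefore study all $\mathcal L_q$ bounds, which range from a fuel budget as $q\to1$ to individual amplitude limits as $q\to\infty$. The conjecture turns out to be true on part of this range.

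Later work treats the slowdown of a given system under amplitude bounds [2], and actuator selection when faulty actuators are merely deactivated [3]. The closest mathematical results concern subspaces that contain no concentrated vector. At $q=\infty$, resilience becomes the null space property of compressed sensing, whose cost is known up to constants [4, 5]. For finite $q$, related questions arise for widths and Euclidean sections [6, 7, 8] and for spread subspaces [9]. Those estimates lose constant factors, so they cannot separate $2pn$ actuators from $2pn+1$.

Writing $r=q/(q-1)$, we make two contributions.

* **The range of validity of the conjecture.** The size $2pn+1$ is exactly minimal for all $n$ when $r\ge4p-2$. Our main result extends this, for large $p$, to $r\ge(40+o(1))\log p/\log\log p$. This order is optimal: for $r\le(1-o(1))\log p/\log\log p$, an explicit design is smaller whenever $n\ge3p-1$.
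* **The minimal size for each fixed $q$.** We obtain its order for all $n$ and $p$. This part adapts classical arguments from [6, 7, 8].

The main proof starts from the isotropic position of Tyler [10] and Forster [11]. Its new ingredient is a Gaussian perturbation inequality, which forces any design with at most $2pn$ actuators to contain $2p$ almost parallel ones.

Section 2 states the problems, and Section 3 characterizes resilient matrices. Section 4 proves the exact lower bounds and gives the smaller design. Section 5 treats a fixed exponent, and Section 6 locates the critical one.

*Notation:* We write $[m]=\{1,\dots,m\}$, $\|\cdot\|_a$ for the $\ell_a$ norm and $\|\cdot\|$ for the Euclidean norm. The restriction of a vector $y$ to $S$ is $y_S$. For a signal, $\|u\|_{\mathcal L_q}^q=\int_0^T\|u(t)\|_q^q\,dt$. Throughout, $1<q<\infty$ and $1/q+1/r=1$. We use that a standard Gaussian variable $\xi$ satisfies $(\mathbb E|\xi|^a)^{1/a}\le\sqrt a$ for $a\ge1$.

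## 2 Problem Statement

Consider $\dot x=\bar B\bar u$, where $\bar B\in\mathbb R^{n\times m}$ has columns $b_1,\dots,b_m$. Suppose that control over a set $S$ of $p<m$ actuators is lost. Let $C$ collect their columns and $B$ the other columns. Then
$$\dot x(t)=Bu(t)+Cw(t),\qquad x(0)=x_0,\qquad \|u\|_{\mathcal L_q}\le1,\quad\|w\|_{\mathcal L_q}\le1,$$
where the control $u$ may depend on the undesirable input $w$.

**Definition 1.** The matrix $\bar B$ is *$(p,q)$-resilient* if the following holds for every such $S$, every $x_0$ and every target ball $G$. There is a time $T>0$ such that for every admissible $w$, some admissible $u$ gives $x(T)\in G$.

For $q=2$ this is the $p$-resilience of [1]. Let $m_q(n,p)$ be the least number of columns of a $(p,q)$-resilient matrix with $n$ rows.

**Problem 1.** For which $p$ and $q$ does $m_q(n,p)=2pn+1$ hold for every $n$?

**Problem 2.** For a fixed $q$, how does $m_q(n,p)$ grow with $n$ and $p$?

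## 3 Resilient Control Matrices

### 3.1 A necessary and sufficient condition

We first extend the criterion $BB^\top\succ CC^\top$ of [1]. The proof also supplies a control law that uses only the current value of $w$.

**Proposition 1.** The matrix $\bar B$ is $(p,q)$-resilient if and only if
$$\sum_{i\in S}|\langle b_i,h\rangle|^r<\sum_{i\notin S}|\langle b_i,h\rangle|^r\qquad\text{for all }h\ne0\text{ and all }|S|\le p.\tag{1}$$

**Proof.** It suffices to consider $|S|=p$. Assume (1). Then $B$ is onto, and by compactness $\|C^\top h\|_r\le\lambda\|B^\top h\|_r$ for some $\lambda<1$ and all $h$.

Let $\mathcal K(z)$ be the solution of $Bu=z$ of least $\ell_q$ norm. It is unique and continuous in $z$ by strict convexity. Duality gives
$$\|\mathcal K(z)\|_q=\max\{\langle z,h\rangle:\|B^\top h\|_r\le1\}.$$
This is a norm of $z$, and Hölder's inequality gives
$$\|\mathcal K(Cw)\|_q\le\lambda\|w\|_q.\tag{2}$$
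Let $x_0+d$ be the center of $G$. The law $u(t)=\mathcal K(d/T-Cw(t))$ yields $x(T)=x_0+d$. It satisfies $\|u\|_{\mathcal L_q}\le T^{-1/r}\|\mathcal K(d)\|_q+\lambda$, so it is admissible for large $T$.

Conversely, suppose that $\|C^\top h\|_r\ge\|B^\top h\|_r$ for a unit vector $h$. For any $T$, some constant admissible $w$ has $\int_0^T\langle h,Cw\rangle\,dt=-T^{1/r}\|C^\top h\|_r$. By Hölder's inequality, every admissible $u$ then gives $\langle h,x(T)-x_0\rangle\le0$. The ball of radius $1/2$ around $x_0+h$ is missed. ∎

In particular, a resilient matrix has rank $n$, and $\bar B^\top h$ has more than $2p$ nonzero entries for every $h\neq0$.

### 3.2 Operations preserving resilience

**Proposition 2.** The following statements hold.

(a) Resilience is preserved by deleting zero columns, by left multiplication by a matrix of full row rank, and by forming block diagonal matrices.

(b) A $(p,q)$-resilient matrix is $(p,q')$-resilient for all $q'\ge q$, and for all $q'$ close enough to $q$.

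(c) For all $n,p,q$ we have $m_q(n,p)\le2pn+1$.

**Proof.** Statement (a) is immediate from (1).

For (b), scale $h$ so that the $p$-th largest of the numbers $|\langle b_i,h\rangle|$ equals $1$, and let $S$ index the $p$ largest. Lowering $r$ cannot increase the left side of (1) or decrease its right side. The second claim follows from compactness of the unit sphere.

For (c), take the design of [1] with its last column rescaled: $2p$ copies of $I_n$, followed by $b_m=\frac1n(1,\dots,1)^\top$. Any $p$ terms of (1) sum to at most $p\|h\|_\infty^r$. All the terms sum to $2p\|h\|_r^r+|\langle b_m,h\rangle|^r$. This exceeds $2p\|h\|_\infty^r$, since either $h$ has two nonzero entries or $\langle b_m,h\rangle\ne0$. ∎

The analysis in [1] makes the rows of $\bar B$ orthonormal. We instead normalize the directions of the columns, following Tyler [10] and Forster [11].

**Proposition 3.** Suppose that some $(p,q)$-resilient matrix has $m\le2pn$. Then there is one, possibly of another size, whose columns are $b_i=\beta_i\varphi_i$ with
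$$\|\varphi_i\|=1,\qquad 0<\beta_i\le\max_j\beta_j=1,\qquad\sum_i\varphi_i\varphi_i^\top\preceq2p\,I_n.\tag{3}$$

**Proof.** Take an example with $m\le 2pn$ and $n$ minimal, and delete its zero columns. Every subspace of dimension $0<k<n$ contains fewer than $km/n$ columns. Otherwise, projecting onto its orthogonal complement would give a resilient matrix with $n-k$ rows and at most $2p(n-k)$ nonzero columns.

We minimize $f(M)=\sum_i\log\|Mb_i\|$ over $\det M=1$. By compactness of the orthogonal group, there is $0<\varepsilon\le\min_i\|b_i\|$ with the following property. For every orthonormal basis and every $1\le j<n$, at least $(jm+1)/n$ columns have a projection of length at least $\varepsilon$ on the span of the first $j$ basis vectors.

Apply this to the right singular vectors of $M$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. Summation by parts gives
$$f(M)\ge m\log(\varepsilon\sigma_n)+\sum_{j<n}\frac{jm+1}n\log\frac{\sigma_j}{\sigma_{j+1}}=m\log\varepsilon+\frac1n\log\frac{\sigma_1}{\sigma_n}.$$
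Hence a minimizer $M$ exists. Set $\varphi_i=Mb_i/\|Mb_i\|$. Differentiating $f(e^{tH}M)$ at $t=0$ gives $\sum_i\varphi_i^\top H\varphi_i=0$ for all symmetric traceless $H$. Thus $\sum_i\varphi_i\varphi_i^\top=\frac mnI_n$, and a multiple of $M\bar B$ satisfies (3). ∎

## 4 Exact Minimal Size

### 4.1 Few losses

Our first bound extends the trace argument of [1, Theorem 4], which is the case $p=1$, $q=2$.

**Theorem 1.** If $q\le2$, then
$$m_q(n,p)>n\inf_{0<\theta\le1}\phi(\theta),\qquad\phi(\theta)=1+2(p-1)\theta^2+\theta^{2-r}.$$
In particular, if $r\ge4p-2$, then $m_q(n,p)=2pn+1$ for every $n$.

**Proof.** Let $y\ne0$ lie in the row space of a resilient matrix. Order and scale its entries so that $1=|y_1|\ge|y_2|\ge\cdots$, and put $\theta=|y_p|>0$. Then $\sum_{i\le p}y_i^2\ge1+(p-1)\theta^2$. Since $r\geq 2$, condition (1) gives
$$\sum_{i>p}y_i^2\ge\theta^{2-r}\sum_{i>p}|y_i|^r>\theta^{2-r}\big(1+(p-1)\theta^r\big).$$
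Adding these bounds shows that $\|y\|^2>\|y\|_\infty^2\inf\phi$.

The orthogonal projector $P$ onto the row space has a diagonal entry $P_{jj}\ge n/m$. Its $j$-th column $y$ satisfies $\|y\|^2=P_{jj}\le\|y\|_\infty$. Therefore $m/n\ge1/P_{jj}>\inf\phi$.

If $r\ge4p-2$, then $\phi'(\theta)=\theta\,[4(p-1)-(r-2)\theta^{-r}]\le0$ on $(0,1]$. So $\inf\phi=\phi(1)=2p$, and Proposition 2(c) concludes. ∎

### 4.2 Many losses

Theorem 1 gives the exact size for $p$ up to about $r/4$. We now extend it to values of $p$ that are superexponential in $r$. We start with a consequence of (1) that involves no sorting.

**Proposition 4.** Let $Z_1,\dots,Z_m\ge0$. If the $p$ largest of the $Z_i^2$ have a smaller sum than the others, then $\big(\sum_iZ_i\big)^2>2p\sum_iZ_i^2$.

**Proof.** Sort the $Z_i$ decreasingly and scale so that $Z_p=1$. Then $2Z_i-Z_i^2$ is at least $2-Z_i^2$ for $i\le p$, and at least $Z_i^2$ for $i>p$. Summing gives
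$$2\sum_iZ_i>2p+\sum_iZ_i^2\ge2\Big(2p\sum_iZ_i^2\Big)^{1/2}.\qquad∎$$

The next inequality is the core of the argument. It describes a small random tilt of a direction in which the total actuation is maximal. The individual contributions fluctuate, while maximality keeps their sum almost constant.

**Proposition 5.** Let $V\ge1$, and let $s\ge1600V^4$ be an even integer. Consider finitely many vectors $v_i$ with $\|v_i\|\le V$ in a Euclidean space $E$, and weights $\nu_i>0$ with sum $1$. Assume that
$$\sum_i\nu_i(1+\langle v_i,z\rangle)^s\le(1+\|z\|^2)^{s/2}\qquad\text{for all }z\in E.\tag{4}$$
Let $g$ be a centered Gaussian vector in $E$ with covariance $(2/s)^2I$, and set $Z_i=\nu_i(1+\langle v_i,g\rangle)^s$. Then
$$1\le\mathbb E\Big(\sum_iZ_i\Big)^2\le\Big(\sum_i\frac1{(1+\|v_i\|^2)^2}\Big)\sum_i\mathbb EZ_i^2.$$

**Proof.** *Step 1: expansion.* Let $M_{i,k}=\mathbb E(1+\langle v_i,g\rangle)^k$, so that $M_{i,0}=M_{i,1}=1$. Gaussian integration by parts gives
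$$M_{i,k+1}=M_{i,k}+4ks^{-2}\|v_i\|^2M_{i,k-1}.$$
Hence $M_{i,k}$ is nondecreasing in $k$, and
$$M_{i,k+1}\le(1+4V^2/s)M_{i,k}\quad(k<s),\qquad M_{i,s}\le e^{2\|v_i\|^2}.\tag{5}$$
Put $a_{i,k}=\nu_iM_{i,s-k}$, $a_i=a_{i,0}=\mathbb EZ_i$ and $\zeta=\sum_ia_i$. Then $\nu_i\le a_{i,k}\le a_i$. In particular $\zeta\ge1$, which proves the first inequality.

For polynomials $f_1,f_2$, Parseval's identity in the Hermite basis reads
$$\mathbb E[f_1(g)f_2(g)]=\sum_k\frac{(2/s)^{2k}}{k!}\big\langle\mathbb E\nabla^kf_1(g),\,\mathbb E\nabla^kf_2(g)\big\rangle.$$
Here it becomes
$$\mathbb EZ_iZ_j=\sum_{k=0}^s\gamma_k\,a_{i,k}a_{j,k}\langle v_i,v_j\rangle^k,\qquad\gamma_k=\frac{4^k}{k!}\prod_{l=0}^{k-1}\Big(1-\frac ls\Big)^2.\tag{6}$$

*Step 2: individual terms.* Take $i=j$ in (6) and keep the terms with $k\le3$. Since $4(1-2/s)^2(1+4V^2/s)^{-2}\ge3$, the bounds (5) yield
$$\mathbb EZ_i^2\ge a_i^2\sum_{k=0}^3\frac{(3\|v_i\|^2)^k}{k!}\ge a_i^2(1+\|v_i\|^2)^3.\tag{7}$$

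*Step 3: moments in one direction.* Let $z$ be a unit vector and let $2\le\ell\le s$ be even. Average (4) over the two points $\pm\sqrt{\ell/s}\,z$. The odd powers cancel, and we keep only the power $\ell$. Using $\binom s\ell\ge(s/\ell)^\ell$, we obtain
$$\sum_j\nu_j\langle v_j,z\rangle^\ell\le(e\ell/s)^{\ell/2}.$$

Given $2\le k\le s$, let $\ell$ be the least even integer with $\ell\ge\max\{k,4V^2\}$. Then $\ell\le s$ and $\ell\le3kV^2$. By (5), the probability weights $a_j/\zeta$ are at most $e^{\ell/2}\nu_j$. Jensen's inequality and $k^{k/2}\le k!$ now give
$$\sum_j\frac{a_j}\zeta|\langle v_j,z\rangle|^k\le(e^2\ell/s)^{k/2}\le k!\,(5V/\sqrt s)^k.$$
Set $\varepsilon=20V/\sqrt s$, so that $\varepsilon\le\varepsilon V\le1/2$. By homogeneity, for all $z\in E$ and $2\le k\le s$,
$$\frac{4^k}{k!}\sum_ja_j|\langle v_j,z\rangle|^k\le\zeta\,(\varepsilon\|z\|)^k.\tag{8}$$

*Step 4: the sum.* Write $\Delta=\sum_ia_i\|v_i\|^2$, and sum (6) over $i$ and $j$. The term $k=0$ equals $\zeta^2$. By (8), the terms with $k\ge2$ contribute at most
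$$\zeta\sum_ia_i\sum_{k\ge2}(\varepsilon\|v_i\|)^k\le2\varepsilon^2\zeta\Delta.$$

The term $k=1$ equals $4\|z_1\|^2$, where $z_1=\sum_ia_{i,1}v_i$. Since (4) is an equality at $z=0$, differentiation gives $\sum_i\nu_iv_i=0$. So $z_1=\sum_i(a_{i,1}-\nu_i)v_i$. By (5),
$$0\le a_{i,1}-\nu_i\le a_i\min\{1,2\|v_i\|^2\}\le\sqrt2\,a_i\|v_i\|.$$
The Cauchy–Schwarz inequality and (8) with $k=2$ give
$$\|z_1\|^4\le2\Delta\sum_ia_i\langle v_i,z_1\rangle^2\le\tfrac14\varepsilon^2\zeta\Delta\|z_1\|^2.$$
The term $k=1$ is therefore at most $\varepsilon^2\zeta\Delta$. Altogether,
$$\mathbb E\Big(\sum_iZ_i\Big)^2\le\zeta^2+3\varepsilon^2\zeta\Delta\le\Big(\sum_ia_i\big(1+\tfrac32\varepsilon^2\|v_i\|^2\big)\Big)^2\le\Big(\sum_ia_i\sqrt{1+\|v_i\|^2}\Big)^2.$$
The last step uses $3\varepsilon^2+\frac94\varepsilon^4V^2\le1$. The Cauchy–Schwarz inequality and (7) finish the proof. ∎

We can now prove the main lower bound.

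**Theorem 2.** Let $s>6$ be an even integer such that
$$(8p)^{20}\le\Big(\frac s{25600}\Big)^{s-6}.\tag{9}$$
If $r\ge2s$, then $m_q(n,p)=2pn+1$ for every $n$.

**Proof.** Suppose that a resilient matrix has $m\le2pn$. By Propositions 2(b) and 3, we may assume that $r=2s$ and that (3) holds. Set $N=2p$ and $V=(s/1600)^{1/4}$. Condition (9) reads $(4N)^5\le(V/2)^{s-6}$, so $V>2$. Define
$$\eta=3N^2(2/V)^{s-2},\qquad\kappa=2N\eta.$$
Then
$$8\kappa=768N^3V^{-4}(2/V)^{s-6}<(NV^2)^{-2}.\tag{10}$$

*Step 1: an extremal direction.* Choose a unit vector $h$ and a set $\Omega\subseteq[m]$ that together maximize
$$\sum_{i\in\Omega}\big(\langle b_i,h\rangle^s-V^{-s}\big).$$
Write $y_i=\langle b_i,h\rangle$, $c_i=\langle\varphi_i,h\rangle$ and $\Sigma=\sum_{i\in\Omega}y_i^s$. Optimality of $\Omega$ gives $|y_i|\ge1/V$ on $\Omega$ and $|y_i|\le1/V$ elsewhere.

A single column with $\beta_j=1$ already achieves the value $1-V^{-s}>0$. Hence $\Omega\neq\emptyset$ and $\Sigma\ge1$. By (3), $|y_i|\le|c_i|$ and $\sum_ic_i^2\le N$, so $|\Omega|\le NV^2$.

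For $i\in\Omega$, put $\nu_i=y_i^s/\Sigma$ and $v_i=\varphi_i/c_i-h$. Then $v_i\perp h$ and
$$1+\|v_i\|^2=c_i^{-2}\le V^2.$$
Let $E$ be the span of these $v_i$, and let $\Pi$ be the orthogonal projector onto $E$. For $z\in E$ and $i\in\Omega$, we have $\langle b_i,h+z\rangle=y_i(1+\langle v_i,z\rangle)$. Comparing $h$ with $(h+z)/\|h+z\|$ gives (4).

Take $g$ as in Proposition 5, and define $Z_i=\langle b_i,h+g\rangle^s/\Sigma$ for all $i\in[m]$.

*Step 2: the columns outside $\Omega$.* For every $i$,
$$\big(\mathbb E\langle b_i,g\rangle^{2s}\big)^{1/(2s)}\le\sqrt{8/s}\,\|\Pi\varphi_i\|\le\|\Pi\varphi_i\|/V.$$
For $i\notin\Omega$, Minkowski's inequality therefore gives
$$(\mathbb EZ_i^2)^{1/2}\le\big(|y_i|+\|\Pi\varphi_i\|/V\big)^s\le2(2/V)^{s-2}\big(c_i^2+\|\Pi\varphi_i\|^2/V^2\big).$$
By (3), $\sum_i\|\Pi\varphi_i\|^2\le N\dim E\le N^2V^2$. Hence
$$\sum_{i\notin\Omega}(\mathbb EZ_i^2)^{1/2}\le2(N+N^2)(2/V)^{s-2}\le\eta.\tag{11}$$
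This bound does not depend on the dimension $n$.

*Step 3: a set of $2p$ almost parallel columns.* Since $h+g\ne0$, condition (1) and Proposition 4 give
$$\Big(\sum_{i=1}^mZ_i\Big)^2>N\sum_{i\in\Omega}Z_i^2$$
for every value of $g$. Let $Z=\sum_{i\in\Omega}Z_i$. Taking expectations and using (11) and $\mathbb EZ^2\ge1$, we get
$$N\sum_{i\in\Omega}\mathbb EZ_i^2\le\big((\mathbb EZ^2)^{1/2}+\eta\big)^2\le(1+\eta)^2\,\mathbb EZ^2.$$
Proposition 5 now yields
$$\sum_{i\in\Omega}c_i^4\ge N(1+\eta)^{-2}\ge N-\kappa.$$
Because $\sum_ic_i^2\le N$, it follows that $\sum_{i\in\Omega}c_i^2(1-c_i^2)\le\kappa$.

The indices with $c_i^2<1/2$ thus contribute at most $\kappa$ to $\sum_{i\in\Omega}c_i^4$. So at least $N-2\kappa>N-1$ indices of $\Omega$ have $c_i^2\ge1/2$. Choose a set $J$ of exactly $N$ of them. Each $i\in J$ satisfies $1-c_i^2\le2\kappa$ and $\beta_i\ge1/V$.

*Step 4: losing half of $J$.* Let $j\in J$ have the largest $\beta_j$, and set
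$$\delta=\max_{i\in J}\big(1-\langle\varphi_i,\varphi_j\rangle^2\big).$$
The sine of the angle between two lines satisfies the triangle inequality, so $\delta\le8\kappa$.

We test (1) in the direction $\varphi_j$, with terms $Y_i=\langle b_i,\varphi_j\rangle^{2s}$. Let $S$ index the $p$ largest terms within $J$. The largest term in $J$ is $\beta_j^{2s}$, and the smallest is at most $\beta_j^{2s}(1-\delta)$. Since $|J|=2p$,
$$\sum_{i\in S}Y_i-\sum_{i\in J\setminus S}Y_i\ge\max_{i\in J}Y_i-\min_{i\in J}Y_i\ge V^{-2s}\delta.$$
On the other hand, (3) gives $\sum_{i\notin J}\langle\varphi_i,\varphi_j\rangle^2\le N-N(1-\delta)=N\delta$. Hence $\sum_{i\notin J}Y_i\le(N\delta)^s$.

Condition (1) therefore requires $V^{-2s}\delta<(N\delta)^s$. This forces $\delta>0$, and then
$$\delta>(NV^2)^{-s/(s-1)}\ge(NV^2)^{-2}.$$
Since $\delta\le8\kappa$, this contradicts (10). Thus $m\ge2pn+1$, and Proposition 2(c) gives equality. ∎

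**Remark.** The constants in (9) are not optimized. Theorem 2 improves on Theorem 1 only when $p$ exceeds roughly $13000$. Its purpose is to find the true dependence of the threshold on $p$.

### 4.3 A smaller design

Theorem 2 covers $p$ up to $r^{(1/40-o(1))r}$. The next design shows that it cannot be extended beyond $r^{(1+o(1))r}$. It consists of $3p$ reservoirs with a fixed total content and one transfer actuator between each pair.

**Theorem 3.** If $p\ge10(16r)^r$, then $m_q(n,p)\le\frac32pn$ for $n=3p-1$. Under the same assumption, $m_q(n,p)<2pn+1$ for every $n\ge3p-1$.

**Proof.** Let $k=3p$. The state space is the hyperplane of vectors in $\mathbb R^k$ with zero sum. The columns are the differences $e_i-e_j$, $i<j$, of standard basis vectors. Thus $n=k-1$ and $m=\binom k2=\frac32pn$.

Take $h$ with zero sum and $\|h\|_\infty=1$. Put $H=\|h\|_r^r$ and $\Sigma=\sum_{i<j}|h_i-h_j|^r$. Jensen's inequality gives $\sum_j|h_i-h_j|^r\ge k|h_i|^r$ for each $i$. Hence
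$$\Sigma\ge k,\qquad\Sigma\ge kH/2.$$
We must show that any $p$ pairs contribute less than $\Sigma/2$. If $H\ge2^{r+1}$, they contribute at most $p2^r\le\Sigma/3$.

Otherwise, the set $J=\{i:|h_i|>1/(4r)\}$ has at most $2^{r+1}(4r)^r$ elements. All the pairs inside $J$ together contribute at most
$$2^{r-1}|J|H\le(16r)^rH\le\frac p{10}\cdot\frac{2\Sigma}k=\frac\Sigma{15}.$$
Every other pair contributes at most $(1+\frac1{4r})^r<1.29$. So $p$ pairs contribute at most $(\frac1{15}+0.43)\Sigma<\Sigma/2$, which proves (1).

For larger $n$, form a block diagonal matrix from this design and that of Proposition 2(c). ∎

## 5 Minimal Size for a Fixed Exponent

We turn to Problem 2. The upper bounds below use random subspaces as in [6, 8], and the lower bound in (b) is an averaging argument in the manner of Gluskin's width estimates [7]. For $q=2$, the order $n+p$ is a standard property of Gaussian matrices.

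For a compact set $X$, let $\omega(X)=\mathbb E\max_{x\in X}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector. We use the Chevet–Gordon inequalities [12]. Let $\Gamma$ have independent standard Gaussian entries. If $X$ is a compact subset of the Euclidean unit sphere and $Y$ is a compact subset of the Euclidean unit ball, then
$$\mathbb E\max_{x\in X}\max_{y\in Y}\langle\Gamma x,y\rangle\le\omega(Y)+\omega(X),\qquad\mathbb E\min_{x\in X}\max_{y\in Y}\langle\Gamma x,y\rangle\ge\omega(Y)-\omega(X).\tag{12}$$

**Theorem 4.** There is a constant $K_q$, depending only on $q$, such that the following bounds hold for all $n,p\ge1$.

(a) If $q\le2$, then
$$\tfrac12\big(p+np^{2/q-1}\big)\le m_q(n,p)\le K_q\big(p+np^{2/q-1}\big).$$

(b) If $q>2$, then
$$\tfrac13\big(p+n^{2/q}p^{1-2/q}\big)\le m_q(n,p)-n\le K_q\big(p+n^{2/q}p^{1-2/q}\big).$$

**Proof.** (a) Here $r\ge2$ and $2/q-1=1-2/r$. In Theorem 1,
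$$\phi(\theta)\ge\max\{p\theta^2,\theta^{2-r}\}\ge p^{1-2/r}.$$
Together with $m>2p$, this gives the lower bound.

For the upper bound, let $k\le p^{2/r}$, $D=\lceil(16r)^r\rceil$ and $\mu=D^{1/r}\ge16r$. Take $\Gamma$ of size $Dp\times k$, and let $X$ be the unit sphere of $\mathbb R^k$, so that $\omega(X)\le p^{1/r}$.

Let $Y_1$ be the unit ball of $\ell_q^{Dp}$, and let $Y_2$ consist of its vectors with at most $p$ nonzero entries. Both lie in the Euclidean unit ball. Hölder's inequality gives
$$\omega(Y_1)\ge(Dp)^{1/r-1}\,\mathbb E\|\xi\|_1\ge0.79\,\mu p^{1/r},$$
$$\omega(Y_2)\le p^{1/(2r)}\,\mathbb E\|\xi\|_{2r}\le\sqrt{2r\mu}\,p^{1/r}.$$
By (12),
$$\mathbb E\Big[\min_{h\in X}\|\Gamma h\|_r-\sqrt2\max_{h\in X,\,|S|=p}\|(\Gamma h)_S\|_r\Big]\ge p^{1/r}\big(0.79\mu-1-\sqrt2-2\sqrt{r\mu}\big)>0.$$
Since $2^{1/r}\le\sqrt2$, some realization of $\Gamma^\top$ satisfies (1). Splitting the $n$ states into blocks of size at most $\lfloor p^{2/r}\rfloor$ gives $m_q(n,p)\le D(p+2np^{1-2/r})$.

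(b) Let $Q$ be the orthogonal projector onto the kernel of a resilient matrix. A uniformly random vector $z\in\{0,\pm1\}^m$ with $p$ nonzero entries has $\mathbb E\|Qz\|^2=p(m-n)/m$. Fix such a $z$ with $\|Qz\|^2$ at most this mean.

By (2), there is a kernel vector $y$ that agrees with $z$ on the support of $z$ and has $\|y\|_q^q\le2p$. Hence
$$p=\langle Qz,y\rangle\le\sqrt{p(m-n)/m}\;m^{1/2-1/q}(2p)^{1/q}.$$
This rearranges to $m-n\ge p\,(m/(2p))^{2/q}$. Since $m>2p$ and $m\ge n$, the right side is at least $\max\{p,\frac12n^{2/q}p^{1-2/q}\}$. The lower bound follows.

For the upper bound, let $\tau=\max\{1,n/p\}$ and choose $D$ with $D^{1-2/q}>6\pi q$. Set $k=\lceil Dp\tau^{2/q}\rceil$ and $m=n+k\le3Dp\tau$.

Let $X$ be the set of unit vectors $y\in\mathbb R^m$ such that $\|y\|_r^r\le2\|y_S\|_r^r$ for some $|S|=p$. These vectors satisfy $\|y\|_r\le2p^{1/2-1/q}$. Since $\mathbb E\|\xi\|_q\le\sqrt q\,m^{1/q}$,
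$$\omega(X)^2\le4q\,m^{2/q}p^{1-2/q}\le12qD^{2/q}p\tau^{2/q}<2k/\pi.$$
The unit sphere $Y$ of $\mathbb R^k$ has $\omega(Y)\ge\sqrt{2k/\pi}$. By (12), some $k\times m$ matrix has a kernel that avoids $X$. Any $n$ independent vectors of this kernel form the rows of a matrix satisfying (1). ∎

## 6 The Critical Exponent

We now combine the preceding results to address Problem 1.

**Theorem 5.** For each $p\ge1$ there is $q_p\in(1,2]$ such that
$$m_q(n,p)=2pn+1\ \text{ for every }n\quad\Longleftrightarrow\quad q\le q_p.$$
We have $q_1=2$, and $1+\frac1{4p-3}\le q_p<2$ for $p\ge2$. As $p\to\infty$,
$$\Big(\frac1{40}-o(1)\Big)\frac{\log\log p}{\log p}\le q_p-1\le(1+o(1))\frac{\log\log p}{\log p}.$$

**Proof.** Consider the set of exponents $q$ for which $m_q(n,p)\le2pn$ for some $n$. By Proposition 2(b), it is open and closed upward. By Theorem 4(b), it contains every $q>2$. By Theorem 1, it contains no $q\le1+\frac1{4p-3}$. This proves the existence of $q_p$, its explicit lower bound, and $q_1=2$.

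For $p\ge2$, take the $4p$ planar columns $b_j=\big(\cos\frac{\pi j}{4p},\sin\frac{\pi j}{4p}\big)^\top$. For a unit vector $h$ at angle $\psi$,
$$\langle b_j,h\rangle^2=\tfrac12\Big(1+\cos\big(\tfrac{\pi j}{2p}-2\psi\big)\Big).$$
These terms sum to $2p$. The $p$ largest have cyclically consecutive indices, so their sum is at most
$$\frac p2+\frac{\sin(\pi/4)}{2\sin(\pi/(4p))}<p,$$
by strict concavity of the sine. Thus $m_2(2,p)\le4p$, and $q_p<2$.

Finally, fix $0<\varepsilon<1$ and write $L=\log p/\log\log p$. Let $s$ be the least even integer above $(20+\varepsilon)L$. Then
$$(s-6)\log(s/25600)=(20+\varepsilon+o(1))\log p,$$
so for large $p$ Theorem 2 applies to every $r\ge2s$. If instead $r=(1-\varepsilon)L$, then
$$r\log(16r)=(1-\varepsilon+o(1))\log p,$$
so for large $p$ Theorem 3 applies. The claim follows from $q-1=1/(r-1)$. ∎

**Example.** For one loss, the bound $2n+1$ of [1] lies exactly at the transition. It remains the minimum for every $q\le2$, while for any fixed $q>2$ the minimum is $n+\Theta(n^{2/q})$. For two losses, [1] gives energy-bounded designs of sizes $6\times24$, $8\times32$ and $12\times46$. By Theorem 1, no such saving is possible when $q\le6/5$: the minima in these dimensions are exactly $25$, $33$ and $49$.

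## 7 Conclusions and Future Work

The design with $2pn+1$ actuators is minimal in every dimension exactly when $q\le q_p$. We showed that $q_1=2$ and that $q_p-1$ has order $\log\log p/\log p$. For each fixed $q$, we also found the order of the minimal size, and for $q>2$ the order of its excess over $n$.

Three questions remain open. Our asymptotic bounds on $q_p-1$ differ by a factor of $40$, so the leading constant is unknown. The exact value of $q_2$, which lies in $[6/5,2)$, is not determined. Finally, the constants $K_q$ in Theorem 4 deteriorate as $q\to1$, so we do not know how fast the savings grow just beyond the critical exponent.
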